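\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\veps}{\varepsilon}
\newcommand{\eins}{\mathbf{1}}
\DeclareMathOperator{\TV}{TV}

\title[Sampling Rate of Cosparse Tomographic Recovery]{The Sampling Rate of Cosparse Tomographic Recovery of Compound Solid Bodies}
\author{Claude}
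\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to lower order factors, how many tomographic measurements total variation minimization needs to recover a compound solid body exactly. The measurements are sums along lattice rays in a grid of side $d$ and dimension $D\ge2$, and $k$ denotes the sparsity of the discrete gradient. Every body with piecewise smooth interfaces is recovered at all large resolutions from $O(1/\veps)$ explicit projections with $O(k^{1+\veps})$ rays. Corners, junctions and arbitrarily thin layers are allowed. For analytic interfaces, $O(\log d/\log H)$ directions of height at most $H$ suffice, for a range of $H$ that begins at $d^{o(1)}$. This order is optimal already for two touching balls, which no choice of $O(k)$ rays in complete lattice projections recovers. For randomly placed ellipsoids we prove a phase transition: $O(k\log^3d)$ rays in $O(\log^2d)$ directions succeed, whereas every set of directions with $o(k/\log^2d)$ rays fails.
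\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview, Motivation}
A \emph{compound solid body} consists of homogeneous materials separated by interfaces of unknown shape. On a grid with $d^D$ cells it becomes an image $\ol u$ whose gradient has only $k\asymp d^{D-1}$ nonzero entries. Given a tomographic projection matrix $A$ with $m$ rows, one tries to find $\ol u$ by the linear program
\begin{equation}\label{eq:P}
\min_u \TV(u)\qquad\text{s.t.}\quad Au=A\ol u,
\end{equation}
possibly with the additional constraint $u\ge0$.

Deni\c{t}iu, Petra, Schn\"orr and Schn\"orr \cite{DPSS} asked for the sampling rate of \eqref{eq:P} when $A$ is a binary matrix of sums along lattice directions. A dimension count in the cosparse model led them to thresholds which, to leading order, read $m\approx k$ for $D=2$ and $m\approx 2k/3$ for $D=3$. Their experiments with random ellipsoids followed this \emph{linear law} up to a scale factor. As they point out, however, the count requires an independence assumption that projection matrices violate. It also concerns uniqueness of the cosparse solution, which does not imply success of \eqref{eq:P}. They left open both the size of the scale factor and a probabilistic analysis.

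We prove that the linear law holds up to a factor $d^{o(1)}$ for every compound body, and up to logarithmic factors for random arrangements of ellipsoids. We also prove that it cannot hold with a constant factor for all bodies.

\subsection{Related Work and Contribution}
Phase transitions of TV-based tomography have been documented numerically in \cite{DPSS,JKL,JS,KP}. The available proofs concern other signals or other measurements. The average-case analysis \cite{PS} treats nonnegative images that are themselves sparse. The TV guarantees of \cite{NW} assume a restricted isometry property, which the matrices of \cite{DPSS} lack, and those of \cite{HW,Poon} use Fourier data. The support recovery theorem of \cite{DDP} assumes a source condition. For the continuous Radon transform, \cite{AFST} recovers signals that are sparse in a wavelet basis when the number of random \emph{angles}, rather than the number of rays, exceeds the sparsity by logarithmic factors. In discrete tomography, any seven lattice directions determine a planar convex lattice set among all such sets \cite{GG}. Arbitrary planar images are determined only if the first or the second coordinates of the directions have absolute values that sum to at least $d$ \cite{Katz}.

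We call $\|v\|_\infty$ the \emph{height} of a lattice direction $v$. Our results hold in every dimension $D\ge2$.
\begin{enumerate}[(1)]
\item \emph{Recovery} (Theorems \ref{thm:stable} and \ref{thm:main}). Every compound body is recovered from $O(1/\veps)$ explicit directions of height at most $d^\veps$. If the interfaces are analytic and $H\ge\exp(C\sqrt{\log d\log\log d})$, then $L=O(\log d/\log H)$ directions of height at most $H$ suffice. The guarantee is deterministic and stable, and one matrix serves all bodies of a given complexity.
\item \emph{Optimality} (Theorem \ref{thm:lower}, Corollary \ref{cor:lower}). In the same range of $H$, two touching balls in general position require $L\ge c\log d/\log H$. They also require $m\ge ck\sqrt{\log d}$, whatever the directions.
\item \emph{Phase transition} (Theorem \ref{thm:random}). For randomly placed ellipsoids with $k$ between $d^{D-1+\veps}$ and $d^{D-\veps}$, the critical number of rays lies between constant multiples of $k/\log^2d$ and $k\log^3d$.
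\end{enumerate}
Thus, while arbitrary planar images require the \emph{sum} of the heights to reach $d$, compound bodies can be recovered when the \emph{product} of the heights is a fixed power of $d$.

The reason is arithmetic. A ray with direction $(a,1)$ contains a cell of a vertical wall at distance $T$ only if $a$ divides $T$, and a number $T\le d$ has few large divisors that are close to each other. Lemma \ref{lem:key} proves a version of this observation for curved walls of arbitrary slope. Its proof adapts the divided difference method for counting integer points on or near curves \cite{SD,BP,HS}. The passage from few ray collisions to a nullspace property follows the expander argument of \cite{BGIKS}. The lower bounds use the classical polynomial description of the nullspace, see \cite{HT}.

\subsection{Organization}
Section \ref{sec:matrices} defines the projection directions and establishes their nullspace property. Recovery is deduced in Section \ref{sec:LP}, and the matching lower bounds follow in Section \ref{sec:limits}. Section \ref{sec:random} treats random bodies. Section \ref{sec:conclusion} lists what remains open.

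\subsection{Basic Notation}
Let $[d]_0=\{0,\dots,d-1\}$, $\Omega=[d]_0^D$ and $\Omega^+=\{-1,\dots,d-1\}^D$. For a function $f$ on $\Z^D$ we put $\partial_jf(x)=f(x+e^j)-f(x)$ and $\nabla f=(\partial_1f,\dots,\partial_Df)$. The restriction of $f$ to a set $S$ is $f_S$. For an image $u\in\R^\Omega$, the anisotropic total variation of \cite{DPSS} is
\begin{equation}\label{eq:TV}
\TV(u)=\sum_{j=1}^D\ \sum_{x:\ x,\,x+e^j\in\Omega}|\partial_ju(x)|.
\end{equation}
The number of nonzero terms is $k$, and the points $x$ that occur in them form the \emph{edge set} of $u$.

We say that $\ol u$ is \emph{recovered} if it is the only solution of \eqref{eq:P}. We say that \emph{recovery fails} if some $u\ge0$ satisfies $Au=A\ol u$ and $\TV(u)<\TV(\ol u)$. For $\ol u\ge0$, both notions cover \eqref{eq:P} with and without the sign constraint. If $\ol u>0$, the requirement $u\ge0$ can be ignored, because $u$ may be replaced by $\ol u+t(u-\ol u)$ with a small $t>0$.

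The letters $c,C$ denote positive constants that may change from line to line and never depend on $d$.

\section{Properties of Tomographic Sensing Matrices}\label{sec:matrices}

\subsection{Imaging Set-Up}
A \emph{direction} is a primitive vector $v\in\Z^D$, taken up to sign, and its height is $|v|=\|v\|_\infty$. A \emph{ray} is a set $x+\Z v$. For a set $V$ of $L$ directions and a finitely supported $f$, the vector $Af$ lists the sums of $f$ over all rays with direction in $V$. Images are extended by zero, and $m$ counts the rays that meet $\Omega$. Direction $v$ contributes $d^D-\prod_j(d-|v_j|)_+$ rays, so
\begin{equation}\label{eq:m}
d^{D-1}\sum_{v\in V}\min\{d,|v|\}\le m\le d^{D-1}\sum_{v\in V}\|v\|_1 .
\end{equation}
For directions of height one, these are the unperturbed matrices of \cite{DPSS}. The integral of a voxel image along any line parallel to $v$ is a linear combination of ray sums. Hence our negative results also apply to the coarser sensors used there for other slopes.

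For $q,s,J\in\N$ we set $w=sJ$ and consider the $s$ \emph{blocks} of $w$ consecutive integers
\[
\mc B_i=q+i\lfloor q/s\rfloor+[w]_0,\qquad i\in[s]_0 .
\]
With $e^{D+1}:=e^1$, our directions are
\begin{equation}\label{eq:V}
V(q,s,J)=V_1\cup\dots\cup V_D,\qquad
V_j=\{\,qb\,e^j+e^{j+1}:\ b\in\mc B_0\cup\dots\cup\mc B_{s-1}\}.
\end{equation}

\begin{definition}
The parameters $(q,s,J)$ are \emph{admissible} for $d,M\in\N$ if
\begin{equation}\label{eq:adm}
q^J\ge d\qquad\text{and}\qquad \sqrt q\ge(150Ms)^J\,W,\quad\text{where } W:=\min\{w!,\,w^{J^2}\}.
\end{equation}
\end{definition}

Admissibility gives $\sqrt q\ge150Msw$. So the blocks lie in $[q,2q)$, and different blocks have distance at least $q/(2s)$. It follows that
\begin{equation}\label{eq:size}
|V_j|=sw,\qquad L=Ds^2J,\qquad q^2\le|v|<2q^2,\qquad m\le2Lq^2d^{D-1}.
\end{equation}

\subsection{Compound Bodies and Sheets}
\begin{definition}\label{def:body}
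A \emph{compound body} is a function $U\colon\R^D\to\R$ that is locally constant outside a set $\Gamma$, where $\Gamma$ is a finite union of compact subsets of embedded $C^\infty$ hypersurfaces. It is \emph{analytic} if these hypersurfaces are real analytic. Its image at resolution $d$ is $u_d(x)=U(x/d)$, $x\in\Omega$.
\end{definition}

The hypersurfaces may cross or touch, and the values of $U$ are arbitrary. The edge set of $u_d$ lies within distance one of $d\Gamma$. We describe such sets as follows.

\begin{definition}
Let $M,r\in\N$, and let $\hat x$ denote $x$ with its $j$-th coordinate omitted. A set $\Sigma\subset\Z^D$ is an \emph{$(M,r)$-sheet with axis $j$} if there are a closed ball $B\subset\R^{D-1}$, of some radius $\rho>0$, and a $C^r$ function $\varphi$ on the concentric ball of radius $2\rho$ such that
\[
\hat x\in B,\qquad |x_j-\varphi(\hat x)|\le M\qquad\text{for all }x\in\Sigma,
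\]
and such that the derivatives of $\varphi$ along every unit vector satisfy
\begin{equation}\label{eq:sheet}
|\varphi^{(i)}|\le i!\,M^i\rho^{1-i},\qquad 1\le i\le r.
\end{equation}
\end{definition}

Subsets of sheets are sheets, and no lower bound is imposed on $\rho$.

\begin{lemma}\label{lem:cover}
Let $\Gamma$ be as in Definition \ref{def:body} and $R_0\ge1$. There is a number $K$, and for every $r$ a number $M$, with the following property. For all $\lambda\ge1$ and $y\in\R^D$, the lattice points within distance $R_0$ of $\lambda\Gamma+y$ form a union of $K$ sheets with parameters $(M,r)$.

In the analytic case $M$ is independent of $r$. If $\Gamma$ bounds an ellipsoid with semi-axes in $[1,\beta]$, then $K$ and $M$ depend only on $D,R_0,\beta$.
\end{lemma}
\begin{proof}
By compactness, $\Gamma$ is covered by finitely many graphs $x_j=\varphi(\hat x)$ over balls of a common radius $\rho/2$, with $\varphi$ smooth near the concentric closed ball of radius $2\rho$. Then \eqref{eq:sheet} holds for large $M$. For analytic $\varphi$, Cauchy's estimates give one $M$ for all $i$.

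Condition \eqref{eq:sheet} is preserved when the graph is translated and dilated by $\lambda$, with $\rho$ replaced by $\lambda\rho$. If $\lambda\rho\ge2R_0$, a point within distance $R_0$ of the dilated graph lies over the ball of radius $\lambda\rho$ and satisfies $|x_j-\varphi(\hat x)|\le(1+M)R_0$. So it suffices to enlarge $M$. If $\lambda\rho<2R_0$, there are boundedly many points, and each one is a sheet.

For ellipsoids, the holomorphic implicit function theorem provides such graphs locally uniformly in the coefficients. The centered ellipsoids in question form a compact family.
\end{proof}

\subsection{Rays Meeting a Sheet}
All $sw$ straight lines through a point $y$ with directions in $V_j$ may cross the graph of $\varphi$. The next lemma shows that most of the corresponding rays nevertheless miss the sheet, for \emph{every} $y$.

\begin{lemma}\label{lem:key}
Let $(q,s,J)$ be admissible for $d,M$, and let $\Sigma$ be an $(M,J)$-sheet with axis $j$. Every ray with direction in $V_j$ meets $\Sigma$ at most once. For every $y\in\Z^D$, at most $w$ pairs $(v,t)\in V_j\times\Z$ satisfy
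\[
y+tv\in\Sigma,\qquad 0<|t|\,|v|\le d\sqrt q .
\]
\end{lemma}
\begin{proof}
Let $I$ be the set of real $z$ for which $y+ze^{j+1}$ lies over $B$. It is an interval of length at most $2\rho$. Let $\psi(z)$ be the value of $\varphi$ at the projection of this point, minus $y_j$. Then $\psi$ is defined on $I^+=I+[-\rho,\rho]$ and satisfies \eqref{eq:sheet}. If $v=ae^j+e^{j+1}$ and $y+tv\in\Sigma$, then
\begin{equation}\label{eq:hit}
t\in I,\qquad|at-\psi(t)|\le M .
\end{equation}
Two solutions $(a,t)$, $(a',t')$ of \eqref{eq:hit} obey
\begin{equation}\label{eq:two}
|at-a't'|\le2M+M|t-t'|.
\end{equation}
For $a=a'>3M$ and integers $t,t'$, this forces $t=t'$. The first assertion follows.

We call the pairs $(a,t)$ counted in the second assertion \emph{hits}, and assign a hit with $a=qb$ to the block containing $b$. If only one block contains hits, there are at most $w$ of them. Otherwise we show that each block contains at most $J$ hits, which again gives $sJ=w$.

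\smallskip
\emph{Step 1: the hits have small $|t|$.} Given a hit $(a,t)$, take a hit $(a',t')$ in another block. Then $|a-a'|\ge q^2/(2s)$. The identity $(a-a')t=(at-a't')+a'(t'-t)$ and \eqref{eq:two} give
\[
\frac{q^2}{2s}|t|\le2M+(M+2q^2)|t-t'| .
\]
This excludes $t=t'$, so the right-hand side is at most $3q^2|t-t'|\le6q^2\rho$. Hence every hit satisfies $|t|\le12s\rho$.

\smallskip
\emph{Step 2: the hits lie near a curve.} Fix a block and a hit $(a^\circ,t^\circ)$ in it, and put $\tau_0=|t^\circ|\ge1$. Let $\mc I$ be the real interval spanned by the numbers $a=qb$ of this block. For $a\in\mc I$, the function $z\mapsto az-\psi(z)$ has derivative at least $q^2/2$ on $I^+$. Its modulus at $t^\circ$ is at most $M+qw\tau_0\le2qw\tau_0$. Since $4w\tau_0/q<\min\{\rho,\tau_0/2\}$, it has a unique zero $\tau(a)$, which lies in the interior of $I^+$. The function $\tau$ is of class $C^J$, and
\begin{equation}\label{eq:tau}
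\tfrac12\tau_0\le|\tau(a)|\le\tfrac32\tau_0\le18s\rho .
\end{equation}
By \eqref{eq:hit}, every hit $(a,t)$ of the block satisfies
\begin{equation}\label{eq:close}
|t-\tau(a)|\le2M/q^2 .
\end{equation}

\smallskip
\emph{Step 3: the curve has the derivatives of a hyperbola.} We claim that
\begin{equation}\label{eq:der}
\frac12\,\frac{|\tau(a_*)|}{a_*^p}\le\frac{|\tau^{(p)}(a_*)|}{p!}\le\frac32\,\frac{|\tau(a_*)|}{a_*^p},\qquad a_*\in\mc I,\quad1\le p\le J.
\end{equation}
Put $\tau_*=\tau(a_*)$ and $\theta=1/(36Ms)$. Let $P$ be the Taylor polynomial of degree $p$ of $\psi$ at $\tau_*$, so that $P(\tau_*)=a_*\tau_*$. By \eqref{eq:tau}, the complex disc $\mc D=\{|z-\tau_*|\le\theta|\tau_*|\}$ has radius at most $\rho/(2M)$. Thus \eqref{eq:sheet} gives $|P'|\le M\sum_{i\ge1}i2^{1-i}=4M$ on $\mc D$. For $z\in\mc D$ and complex $a$ with $|a-a_*|\le\theta a_*/4$, we obtain
\begin{equation}\label{eq:contr}
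\Big|\frac{P(z)}a-\frac{a_*\tau_*}a\Big|\le\frac{8M\theta|\tau_*|}{a_*},\qquad
\Big|\frac{a_*\tau_*}a-\tau_*\Big|\le\frac{\theta|\tau_*|}2 .
\end{equation}
As $a_*\ge16M$, the map $z\mapsto P(z)/a$ is a contraction of $\mc D$. Its fixed point $\tilde\tau(a)$ is holomorphic in $a$, and $\tilde\tau(a_*)=\tau_*$. Implicit differentiation shows that $\tau$ and $\tilde\tau$ have the same derivatives at $a_*$ up to order $p$.

By \eqref{eq:contr}, $|\tilde\tau(a)-a_*\tau_*/a|\le|\tau_*|/a_*$. Cauchy's estimate therefore yields
\[
\Big|\frac{\tau^{(p)}(a_*)}{p!}-\frac{(-1)^p\tau_*}{a_*^p}\Big|\le\frac{(144Ms)^p}{a_*}\cdot\frac{|\tau_*|}{a_*^p}.
\]
The first factor on the right is at most $1/2$ by \eqref{eq:adm}, which proves \eqref{eq:der}.

\smallskip
\emph{Step 4: integrality.} Choose the integer $p$ with
\[
q^{-3/2}<\tau_0q^{-p}\le q^{-1/2}.
\]
Since $1\le\tau_0\le dq^{-3/2}$ and $d\le q^J$, we have $1\le p\le J$. Suppose that the block contains $p+1$ hits $(qb_\mu,t_\mu)$, $0\le\mu\le p$. The $b_\mu$ are distinct, so we can form the divided differences
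\[
\Delta=\sum_\mu\frac{t_\mu}{\prod_{\nu\ne\mu}(b_\mu-b_\nu)},\qquad
\Delta'=\sum_\mu\frac{\tau(qb_\mu)}{\prod_{\nu\ne\mu}(b_\mu-b_\nu)} .
\]
By the mean value theorem for divided differences, $\Delta'=q^p\tau^{(p)}(a_*)/p!$ for some $a_*\in\mc I\subset[q^2,2q^2]$. Hence \eqref{eq:tau} and \eqref{eq:der} give
\[
2^{-p-2}q^{-3/2}<|\Delta'|<3q^{-1/2}.
\]
By \eqref{eq:close} and \eqref{eq:adm}, $|\Delta-\Delta'|\le2(p+1)Mq^{-2}\le2^{-p-2}q^{-3/2}$. Consequently
\[
0<|\Delta|<4q^{-1/2}<1/W .
\]

On the other hand, the $b_\mu$ lie among $w$ consecutive integers. Each denominator in $\Delta$ therefore divides $l!\,(w-1-l)!$ for some $l$, and hence divides $w!$. Each denominator also divides $\prod_{\mu<\nu}|b_\mu-b_\nu|\le w^{J^2}$. So $\Delta$ is a nonzero fraction with denominator at most $W$, a contradiction. The block contains at most $p\le J$ hits.
\end{proof}

\subsection{Nullspace Property}
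We say that a point $y$ \emph{sees} a set if the set meets $y+\Z v$ for some $v\in V$.

\begin{proposition}\label{prop:NSP}
Let $V=V(q,s,J)$ with parameters admissible for $d,M$. Let $\mc F$ be a finite family of $(M,J)$-sheets in $\Omega^+$, with union $S$, such that every $y\in\Omega^+$ sees at most $K$ members of $\mc F$. Then every $f$ supported in $\Omega^+$ satisfies
\[
\|f_S\|_1\le\frac Ks\Big(\|f\|_1+\frac1w\|Af\|_1\Big).
\]
\end{proposition}
\begin{proof}
For $\Sigma\in\mc F$ with axis $j$, for $x\in\Sigma$ and for $v\in V_j$,
\[
|f(x)|\le\Big|\sum_{t\in\Z}f(x-tv)\Big|+\sum_{t\ne0}|f(x-tv)| .
\]
We sum over all triples $(\Sigma,x,v)$. The left-hand sides add up to at least $sw\|f_S\|_1$. A ray meets at most $K$ sheets, so by Lemma \ref{lem:key} each ray sum occurs at most $K$ times. Two points of $\Omega^+$ differ by at most $d$ in each coordinate. Hence, by the same lemma, each value $|f(y)|$ occurs at most $Kw$ times in the last term.
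\end{proof}

\section{Recovery by Linear Programming}\label{sec:LP}
Ray sums commute with lattice translations. Proposition \ref{prop:NSP} can therefore be applied to the gradient of the reconstruction error.

\begin{theorem}\label{thm:stable}
Let $V$, $\mc F$ and $K$ be as in Proposition \ref{prop:NSP}, with $s=4(K+2D)$. For $\ol u\in\R^\Omega$, let $\sigma$ be the sum of those terms of $\TV(\ol u)$ in \eqref{eq:TV} for which $x$ lies in no member of $\mc F$. If $u\in\R^\Omega$ and $\TV(u)\le\TV(\ol u)$, then $h=u-\ol u$, extended by zero, satisfies
\begin{equation}\label{eq:stable}
\|\nabla h\|_1\le4\sigma+\frac{2D}{w}\|Ah\|_1 .
\end{equation}
In particular, every image whose edge set is covered by $\mc F$ is recovered.
\end{theorem}
\begin{proof}
Add to $\mc F$ the $2D$ faces $\Omega^+\cap\{x_j=-1\}$ and $\Omega^+\cap\{x_j=d-1\}$, which are sheets with constant $\varphi$. Let $S$ be the union of the enlarged family. The field $g=\nabla h$ is supported in $\Omega^+$, and $\|A\partial_jh\|_1\le2\|Ah\|_1$. Proposition \ref{prop:NSP}, applied to each component, gives
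\[
\|g_S\|_1\le\frac14\|g\|_1+\frac D{2w}\|Ah\|_1 .
\]
For $x\in\Omega^+\setminus S$, all $D$ differences at $x$ occur in \eqref{eq:TV}. So the triangle inequality yields
\[
\TV(u)\ge\TV(\ol u)-\|g_S\|_1+\|g_{S^c}\|_1-2\sigma .
\]
Thus $\|g\|_1\le2\|g_S\|_1+2\sigma$, and \eqref{eq:stable} follows. If $\sigma=0$ and $Ah=0$, then $h$ is constant on $\Z^D$ and hence zero.
\end{proof}

If the data are known only up to an $\ell_1$-error $\delta$, and the constraint in \eqref{eq:P} is relaxed accordingly, then \eqref{eq:stable} applies with $\|Ah\|_1\le2\delta$.

\begin{theorem}\label{thm:main}
For every compound body $U$ there is a constant $C$ with the following properties.
\begin{enumerate}[(i)]
\item For every $\veps\in(0,1]$ and all large $d$, the image $u_d$ is recovered from at most $C/\veps$ directions of height at most $H=d^\veps$.
\item If $U$ is analytic, $d$ is large and $\exp(C\sqrt{\log d\log\log d})\le H\le d$, then $u_d$ is recovered from at most $C\log d/\log H$ directions of height at most $H$.
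\end{enumerate}
In both cases the directions are of the form \eqref{eq:V}, and $m\le LHd^{D-1}$. They depend on $U$ only through the constants of Lemma \ref{lem:cover}.
\end{theorem}
\begin{proof}
Take $K$ from Lemma \ref{lem:cover} with $R_0=1$, and set
\[
s=4(K+2D),\qquad q=\big\lfloor\sqrt{H/2}\big\rfloor,\qquad J=\lceil3\log d/\log H\rceil .
\]
Take $M$ from the same lemma with $r=J$. For large $H$ we have $q\ge H^{1/3}$, and hence $q^J\ge d$.

In case (i), the numbers $J$, $M$ and $W$ do not depend on $d$, so \eqref{eq:adm} holds for large $d$. In case (ii), $M$ does not depend on $J$, and therefore
\[
\log\big((150Ms)^Jw!\big)\le C_1\frac{\log d\,\log\log d}{\log H}\le\frac16\log H\le\log\sqrt q
\]
once $C^2\ge6C_1$. So \eqref{eq:adm} holds again. The assertions follow from Theorem \ref{thm:stable} and \eqref{eq:size}.
\end{proof}

Additional directions only shrink the feasible set of \eqref{eq:P}. Together with \eqref{eq:m}, this gives a statement for the natural nested family of projection matrices.

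\begin{corollary}\label{cor:all}
For every analytic compound body there is a constant $C$ such that, for large $d$, the image $u_d$ is recovered from the set of all directions of height at most $\exp(C\sqrt{\log d\log\log d})$. This set has $m=d^{D-1+o(1)}$ rays.
\end{corollary}

\begin{remark}[Limited angle]
Theorem \ref{thm:main} remains true, with other constants, for suitable directions in any prescribed open convex cone. Such a cone contains a basis of $\Z^D$: extend a primitive vector of the cone to a basis, and add a large multiple of it to the other basis vectors. Use this basis in \eqref{eq:V} and in the definition of sheets. Heights change by a bounded factor. Lemma \ref{lem:cover}, applied to $\Gamma\cup\partial[0,1]^D$ in the new coordinates, covers the edge set and the faces of $\Omega^+$. The diameter of $\Omega^+$ becomes $O(d)\le d\sqrt q$, which Lemma \ref{lem:key} permits. The proofs are otherwise unchanged.
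\end{remark}

\section{Limits of TV-Based Reconstruction}\label{sec:limits}
With too few directions, there is a distance $T\ll d$ from a flat interface at which rays of all directions have a lattice point, at least approximately. A layer of thickness $T$ can then be spread out without changing the data.

\subsection{Spreading a Thin Layer}
For a Laurent polynomial, $\|\cdot\|_1$ denotes the $\ell_1$-norm of its coefficients.

\begin{lemma}\label{lem:poly}
For $L,N\in\N$ there is a real Laurent polynomial $Q$ with exponents in $[-LN,LN]$ such that
\[
\|Q\|_1\le2N^L,\qquad\|(1-z)^LQ(z)-(1-z)\|_1\le3L^{3/2}/N .
\]
\end{lemma}
\begin{proof}
Let $a(z)=(1+z+\dots+z^{N-1})/N$ and $\phi(z)=a(z)a(1/z)$. Then $1-\phi=(1-z)B$, where $\|B\|_1\le N$ and the exponents of $B$ have modulus less than $N$. Put $Q=(1-z)B^L$. The error to be estimated is, up to sign, $E=(1-z)(1-(1-\phi)^L)$.

On the unit circle $0\le\phi\le1$, so $|E|\le L|1-z||a|^2\le2L|a|/N$. By Parseval's identity, the coefficients of $E$ have $\ell_2$-norm at most $2LN^{-3/2}$. There are at most $2LN$ of them, and the Cauchy--Schwarz inequality completes the proof.
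\end{proof}

\begin{lemma}\label{lem:layer}
There is a constant $C_0=C_0(D)$ with the following property. Let $V=\{v^1,\dots,v^L\}$ and $\Lambda=(2L)^{C_0L}$. Let $\nu$ be a unit vector, and let $p^i\in\Z v^i$ satisfy $\la\nu,p^i\ra\ge1$ and $\|p^i\|_2\le P$. Let $R\ge\Lambda P$, and let the lattice points of the ball $B(x^0,4R)$ belong to $\Omega$. Suppose that $\ol u>0$ and that, for each $i$,
\begin{equation}\label{eq:layer}
\ol u(x)=2-\eins\{0<\la\nu,x-x^0\ra\le\la\nu,p^i\ra\}
\end{equation}
holds at all but $R^{D-1}/\Lambda$ of these points. Then recovery of $\ol u$ fails.
\end{lemma}
\begin{proof}
In this proof, $c$ and $C$ depend only on $D$. Let $z_if=f(\cdot-p^i)$ and $F(x)=\eins\{\la\nu,x-x^0\ra>0\}$. The indicator in \eqref{eq:layer} is $(1-z_i)F$. Fix a smooth $\chi_0$ with $\eins_{B(0,1)}\le\chi_0\le\eins_{B(0,2)}$, and put
\[
\chi(x)=\chi_0\big((x-x^0)/R\big),\qquad f=\chi F,\qquad G=\chi\nabla\ol u .
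\]

We have $\partial_jf=\chi\,\partial_jF+g_j$ with $g_j(x)=F(x+e^j)\partial_j\chi(x)$. The field $\nabla F$ has $O(R^{D-1})$ nonzero entries in any ball of radius $4R$. Hence
\[
\|\nabla f\|_1\le CR^{D-1},\qquad\|(1-z_i)g_j\|_1\le CP\|\nabla g_j\|_1\le CPR^{D-2}.
\]
Moreover $|\chi-z_i\chi|\le CP/R$. So $(1-z_i)\nabla f$ differs from $\chi\nabla(1-z_i)F$ by at most $CPR^{D-2}$ in $\ell_1$. With \eqref{eq:layer}, this gives
\begin{equation}\label{eq:approx}
\|(1-z_i)\nabla f+G\|_1\le CR^{D-1}/\Lambda,\qquad1\le i\le L .
\end{equation}

Next choose $j$ with $|\nu_j|\ge D^{-1/2}$. At least $cR^{D-1}$ lattice lines parallel to $e^j$ cross the plane $\la\nu,x-x^0\ra=0$ inside $B(x^0,R/2)$. Since $\la\nu,p^1\ra\ge1$, the function $(1-z_1)F$ jumps at each crossing. For large $C_0$, it follows from \eqref{eq:layer} that
\begin{equation}\label{eq:G}
\|G\|_1\ge cR^{D-1}.
\end{equation}

Take $Q$ from Lemma \ref{lem:poly} with $N=\lceil3L^{3/2}/\eta\rceil$, where $\eta>0$ is chosen below, and set
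\[
h=Q(z_1)\prod_{i=1}^L(1-z_i)\,f .
\]
The factor $1-z_i$ annihilates the ray sums in direction $v^i$, so $Ah=0$. For large $C_0$, the support of $h$ lies within distance $2R+L(N+1)P\le3R$ of $x^0$.

By \eqref{eq:approx}, $\|(z_i-z_1)\nabla f\|_1\le CR^{D-1}/\Lambda$. In $\nabla h$ we replace the factors $1-z_i$ by $1-z_1$, one at a time. We then apply Lemma \ref{lem:poly}, and finally \eqref{eq:approx} with $i=1$. This yields
\[
\|\nabla h+G\|_1\le C\big(L2^LN^L/\Lambda+\eta\big)R^{D-1}.
\]
Choose first $\eta$ small and then $C_0$ large, both depending only on $D$. By \eqref{eq:G}, the last bound is then smaller than $\|G\|_1$. Since $0\le\chi\le1$,
\[
\TV(\ol u+h)\le\TV(\ol u)-\|G\|_1+\|\nabla h+G\|_1<\TV(\ol u).\qedhere
\]
\end{proof}

\subsection{Lower Bounds}
By the Borel--Cantelli lemma, almost every unit vector $\nu$ satisfies
\begin{equation}\label{eq:dioph}
|\la\nu,z\ra|\ge\gamma\|z\|_\infty^{-D},\qquad z\in\Z^D\setminus\{0\},
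\end{equation}
for some $\gamma>0$. Fix such a $\nu$, and let $o$ be the center of the unit cube. Let $B_\pm$ be the open balls of radius $1/5$ centered at $o\pm\nu/5$. They touch at $o$, and
\begin{equation}\label{eq:balls}
U=1+\eins_{B_+}+\eins_{B_-}
\end{equation}
is an analytic compound body with $k\asymp d^{D-1}$.

\begin{theorem}\label{thm:lower}
There is $c_0=c_0(D,\gamma)>0$ such that the following holds for large $d$ and every set of $L$ directions of height at most $H$, where $H\ge2$.
\begin{enumerate}[(i)]
\item If $L\log H+L^2\log(2L)\le c_0\log d$, then recovery fails for the image $u_d$ of \eqref{eq:balls}.
\item If $L\log H\le c_0\log d$, then recovery fails for some image that equals $1$ between two parallel hyperplanes and $2$ elsewhere.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\Lambda$ be as in Lemma \ref{lem:layer}, and let $\delta=c_1\Lambda^{-2}$ with a small $c_1=c_1(D,\gamma)$. Orient the directions so that $\omega_i=\la\nu,v^i\ra>0$. Then $\gamma H^{-D}\le\omega_i\le\sqrt DH$.

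Put $N=\lceil\sqrt DH/\delta\rceil$. Dirichlet's simultaneous approximation theorem provides integers $1\le t\le N^L$ and $t_i$ with $|2t/\omega_i-t_i|\le1/N$ for all $i$. With $T=2t$ and $p^i=t_iv^i$, we obtain
\[
|\la\nu,p^i\ra-T|\le\delta,\qquad\|p^i\|_2\le P:=(T+1)\sqrt D\,H^{D+1}/\gamma .
\]
Set $R=\max\{\Lambda P,1/\delta\}$. Each of $T$, $R$ and $1/\delta$ is at most
\begin{equation}\label{eq:small}
\big(H^L(2L)^{L^2}\big)^{C}\le d^{\,Cc_0}.
\end{equation}

Write $x=d\,o+\xi+\zeta\nu$ with $\xi\perp\nu$, and let $\rho=d/5$. Within distance $d/10$ of $d\,o$, the image equals $1$ if
\[
|\zeta|\le\kappa(\xi):=\rho-\sqrt{\rho^2-\|\xi\|_2^2},
\]
and it equals $2$ otherwise. Choose $\xi^0$ with $\kappa(\xi^0)=T/2$, so that $\|\xi^0\|_2\le\sqrt{\rho T}$. Put $x^0=d\,o+\xi^0-T\nu/2$. If $c_0$ is small, \eqref{eq:small} shows that $B(x^0,4R)$ lies in the region just described, and that on this ball
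\[
|\kappa(\xi)-T/2|\le CR(\sqrt{dT}+R)/d\le\delta .
\]
So \eqref{eq:layer} can be violated only within distance $2\delta$ of the planes $\zeta=\pm T/2$.

By \eqref{eq:dioph}, two lattice points this close to the same plane have distance at least $(\gamma/(4\delta))^{1/D}$. Since $R\delta^{1/D}\ge1$, the ball contains at most
\[
C(R\delta^{1/D})^{D-1}\le C\delta^{1/2}R^{D-1}\le R^{D-1}/\Lambda
\]
such points, provided $c_1$ is small. Lemma \ref{lem:layer} applies.

(ii) The polynomial $\prod_i\la z,v^i\ra$ has degree $L$, so it is nonzero at some $z\in\{1,\dots,L+1\}^D$. Put
\[
\nu=\frac z{\|z\|_2},\qquad T=\|z\|_1\prod_i|\la z,v^i\ra|,\qquad p^i=\frac T{\la z,v^i\ra}\,v^i,\qquad x^0=d\,o .
\]
All numbers $\la\nu,p^i\ra$ equal $T/\|z\|_2\ge1$. We may therefore define $\ol u$ on $\Omega$ by \eqref{eq:layer}, with no exceptional points. Let $P=\max_i\|p^i\|_2$. Since $L\le(2H+1)^D$, we have $R:=\Lambda P\le H^{CL}\le d/10$ for small $c_0$. Lemma \ref{lem:layer} applies again.
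\end{proof}

\begin{corollary}\label{cor:lower}
Let $u_d$ be the image of \eqref{eq:balls}, with $d$ large.
\begin{enumerate}[(i)]
\item For $H$ in the range of Theorem \ref{thm:main}(ii), the least number of directions of height at most $H$ that recover $u_d$ lies between $c\log d/\log H$ and $C\log d/\log H$.
\item Every set of directions that recovers $u_d$ has $m>d^{D-1}\sqrt{\log d}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) The upper bound is Theorem \ref{thm:main}. If $L\le c\log d/\log H$, then $L^2\log(2L)=O(c^2\log d)$ in the given range. For small $c$, Theorem \ref{thm:lower}(i) applies.

(ii) Otherwise \eqref{eq:m} gives $\sum_{v\in V}|v|\le\sqrt{\log d}$. There are at most $(2h+1)^D$ directions of height at most $h$, so this sum is at least $cL^{1+1/D}$. Hence $L\le C(\log d)^{D/(2D+2)}$, and Theorem \ref{thm:lower}(i) applies with $H=\sqrt{\log d}$.
\end{proof}

\section{Phase Transitions}\label{sec:random}

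\subsection{Set-Up}
We now let the number of components grow with $d$, in a version of the random ellipsoid model of \cite{DPSS}. Fix $\beta\ge1$ and $\veps\in(0,1/2)$. In this section, constants depend only on $D,\beta,\veps$, and $d$ is large.

Let $E_1,\dots,E_N$ be solid ellipsoids centered at the origin, with arbitrary orientations. The semi-axes of $E_i$ lie in $[\rho_i,\beta\rho_i]$, where
\[
D\le\rho_i\le d^{1-\veps},\qquad d^{D-1+\veps}\le\ol k:=\sum_{i=1}^N\rho_i^{D-1}\le d^{D-\veps}.
\]
Let $y^1,\dots,y^N$ be independent and uniformly distributed in $[d/3,2d/3]^D$. The test image is
\[
\ol u=1+u^0,\qquad u^0=\sum_{i=1}^N\eins_{E_i+y^i}.
\]
Let $S_i$ be the set of lattice points within distance one of $\partial E_i+y^i$. The volume of this neighborhood is $O(\rho_i^{D-1})$, so
\begin{equation}\label{eq:prob}
\Pr(x\in S_i)\le C\rho_i^{D-1}d^{-D},\qquad x\in\Z^D .
\end{equation}

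\begin{lemma}\label{lem:k}
With probability at least $1-Cd^{-\veps}$, we have $c\ol k\le k\le\TV(\ol u)\le C\ol k$.
\end{lemma}
\begin{proof}
The $i$-th indicator jumps on at most $C\rho_i^{D-1}$ grid edges. It jumps on at least $c\rho_i^{D-1}$ of them, because $E_i$ contains an axis-parallel cube of side $2\rho_i/\sqrt D\ge2$. Let $Z$ count the triples consisting of a grid edge and indices $i<i'$ whose indicators both jump on it. Then $k\ge c\ol k-2Z$. By \eqref{eq:prob} and independence, $\E Z\le C\ol k^2d^{-D}\le C\ol kd^{-\veps}$, and Markov's inequality applies. Finally $k\le\TV(\ol u)$, since $\ol u$ has integer values.
\end{proof}

\begin{theorem}\label{thm:random}
\leavevmode
\begin{enumerate}[(i)]
\item There is a set of directions of the form \eqref{eq:V}, with
\[
L\le C\log^2d,\qquad m\le C\ol k\log^3d,
\]
that recovers $\ol u$ with probability at least $1-C/d$. On the same event it recovers every image whose value at $x$ depends only on which ellipsoids $E_i+y^i$ contain $x$.
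\item For every deterministic set of directions with $m$ rays, recovery of $\ol u$ fails with probability at least
\[
1-C\Big(\sqrt{m/\ol k}+d^{-\veps/2}\Big)\log d .
\]
\end{enumerate}
\end{theorem}

\subsection{Recovery above the Threshold}
\begin{proof}[Proof of Theorem \ref{thm:random}(i)]
By Lemma \ref{lem:cover}, each $S_i$ is a union of $K_0$ sheets with parameters $(M,r)$, where $K_0$ and $M$ are constants and $r$ is arbitrary. Let $\mc F$ be the family of all these sheets. It covers the edge set of every image in question. Put $\kappa=\ol k/d^{D-1}\ge d^\veps$ and
\[
t=\lceil(D+1)\log d\rceil,\quad K=K_0t,\quad s=4(K+2D),\quad J=\lceil2/\veps\rceil,\quad q=\big\lceil\sqrt{C_1\kappa\log d}\,\big\rceil,
\]
with $C_1\ge1$ to be chosen. Then $q\ge d^{\veps/2}$, while $(150Ms)^Jw^{J^2}$ is at most a fixed power of $\log d$. So the parameters are admissible, and \eqref{eq:size} gives the bounds on $L$ and $m$.

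The rays through a point $y\in\Omega^+$ contain at most $1+Ld/q^2$ points of $\Omega^+$. By \eqref{eq:prob}, the expected number $\mu$ of sets $S_i$ seen by $y$ satisfies
\[
\mu\le C\big(d^{-\veps}+L\kappa/q^2\big)\le t/e^2
\]
if $C_1$ is large. The events that $y$ sees $S_i$ are independent. So at least $t$ of them occur with probability at most $\mu^t/t!\le e^{-t}\le d^{-D-1}$. By a union bound, with probability at least $1-C/d$ every $y\in\Omega^+$ sees at most $K$ members of $\mc F$. Theorem \ref{thm:stable} applies.
\end{proof}

\subsection{Failure below the Threshold}
We split $u^0$ into frequency bands and keep, in each band, only the part that the data constrain.

\begin{proof}[Proof of Theorem \ref{thm:random}(ii)]
\emph{Step 1: decomposition.} Let $\alpha_l$ and $\gamma_l$ be the uniform probability distributions on $[2^l]_0^D$ and $\{0,2^l\}^D$, so that $\alpha_{l+1}=\alpha_l*\gamma_l$. Write $G(z)=1-(1-z)^D=zG_1(z)$, and evaluate polynomials by convolution. The kernels
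\[
\eta_l=G_1(\alpha_l)-\gamma_l*G_1(\alpha_{l+1})
\]
have bounded $\ell_1$-norm and are supported within distance $C2^l$ of the origin. They satisfy $\alpha_l*\eta_l=G(\alpha_l)-G(\alpha_{l+1})$. For the Fourier transforms, this reads
\[
\hat\alpha_l\hat\eta_l=(1-\hat\alpha_{l+1})^D-(1-\hat\alpha_l)^D .
\]
Since $|1-\hat\alpha_l(\xi)|\le C2^l\|\xi\|_2$, we obtain
\begin{equation}\label{eq:eta}
|\hat\eta_l(\xi)|\le C\min\{1,2^l\|\xi\|_2\}^D,\qquad\xi\in\R^D .
\end{equation}
Choose $l_*$ with $d^{1-\veps/2}\le2^{l_*}<2d^{1-\veps/2}$. As $G(\alpha_0)$ is the identity for convolution,
\[
u^0=\sum_{0\le l<l_*}\alpha_l*f_l+G(\alpha_{l_*})*u^0,\qquad f_l:=\eta_l*u^0 .
\]
Each $f_l$ is supported in $\Omega'=\Z^D\cap[d/4,3d/4]^D$.

\smallskip
\emph{Step 2: a competitor.} Let $\Pi_l$ be the orthogonal projection of $\R^{\Omega'}$ onto the span of the indicators of the progressions $(x+2^l\Z v)\cap\Omega'$, $v\in V$. Each ray splits into $2^l$ progressions, so $\Pi_l$ has rank at most $2^lm$. All ray sums of $f_l-\Pi_lf_l$ vanish, and convolution preserves this property. Hence
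\[
u=1+\sum_{l<l_*}\alpha_l*\Pi_lf_l+G(\alpha_{l_*})*u^0
\]
satisfies $Au=A\ol u$; note that $u-1$ is supported in $\Omega$. We have $\|\nabla\alpha_l\|_1\le C2^{-l}$ and $\|u^0\|_1\le C\ol kd^{1-\veps}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:comp}
\TV(u)\le Cd^{D/2}\sum_{l<l_*}2^{-l}\|\Pi_lf_l\|_2+C\ol kd^{-\veps/2}.
\end{equation}

\smallskip
\emph{Step 3: the mean.} By \eqref{eq:prob}, the gradient of $\E\eins_{E_i+y^i}$ is bounded by $C\rho_i^{D-1}d^{-D}$. It vanishes except at the $O(\rho_id^{D-1})$ lattice points within distance $C\rho_i$ of the boundary of $[d/3,2d/3]^D$. Summing over $i$ gives $\|\nabla\E u^0\|_2\le C\ol kd^{-(D+\veps)/2}$. The kernel $\eta_l$ has sum zero by \eqref{eq:eta}, so the bounds on its norm and support yield
\begin{equation}\label{eq:mean}
\|\E f_l\|_2\le C2^l\|\nabla\E u^0\|_2\le C2^l\,\ol k\,d^{-(D+\veps)/2}.
\end{equation}

\smallskip
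\emph{Step 4: the variance.} Each progression lies in one coset of $2^l\Z^D$. The range of $\Pi_l$ therefore has an orthonormal basis of vectors that are each supported in one coset. Let $g$ be such a vector. Then $\la g,f_l\ra$ is a sum of independent terms, the $i$-th of which is a function of $y^i$. Since $y^i$ has density at most $(3/d)^D$, Plancherel's theorem on $\R^D$ gives
\[
\operatorname{Var}\la g,f_l\ra\le Cd^{-D}\sum_i\int_{\R^D}|\hat g|^2\,|\hat\eta_l|^2\,|\hat\eins_{E_i}|^2\,d\xi .
\]
The Fourier transform of the indicator of the unit ball is $O(\|\xi\|_2^{-(D+1)/2})$, by the classical bound for Bessel functions. A linear change of variables gives $|\hat\eins_{E_i}(\xi)|^2\le C\rho_i^{D-1}\|\xi\|_2^{-D-1}$. With \eqref{eq:eta},
\[
|\hat\eta_l|^2\,|\hat\eins_{E_i}|^2\le C\rho_i^{D-1}(2^{-l}+\|\xi\|_2)^{-D-1}.
\]
The function $|\hat g|^2$ is periodic under $2\pi2^{-l}\Z^D$ and has integral $(2\pi2^{-l})^D$ over each period cell. Summing over the cells, we find
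\[
\operatorname{Var}\la g,f_l\ra\le Cd^{-D}\,\ol k\,2^{-lD}2^{l(D+1)}=C2^l\,\ol k\,d^{-D}.
\]

\smallskip
\emph{Step 5: comparison.} The basis has at most $2^lm$ elements. Together with \eqref{eq:mean}, this gives
\[
\E\|\Pi_lf_l\|_2^2\le C4^ld^{-D}\big(m\ol k+\ol k^2d^{-\veps}\big).
\]
Inserting this into \eqref{eq:comp}, we obtain
\[
\E\TV(u)\le C\ol k\Big(\sqrt{m/\ol k}+d^{-\veps/2}\Big)\log d .
\]
By Markov's inequality and Lemma \ref{lem:k}, $\TV(u)<\TV(\ol u)$ with the asserted probability. Since $\ol u>0$, recovery then fails.
\end{proof}

\subsection{Discussion}
\begin{itemize}
\item For the best choice of directions, Theorem \ref{thm:random} places the critical ratio $m/k$ of the random model between $c\log^{-2}d$ and $C\log^3d$. Corollary \ref{cor:lower} shows that no constant ratio suffices for all compound bodies.
\item The small spark of projection matrices, emphasized in \cite{DPSS}, does not prevent uniform recovery of compound bodies. Sparse nullspace vectors exist, but by Proposition \ref{prop:NSP} no nullspace vector concentrates on a few sheets.
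\item The results concern the discrete model, in which the data are generated by $A$. A direction of height $H$ needs about $H$ times as many detector elements as an axis direction. The stability bound \eqref{eq:stable} does not assert that the discretization error of a physical scanner is small enough.
\item The estimates are asymptotic and their constants are large. They do not decide individual experiments with three to eight directions. They also do not cover the perturbed matrices of \cite{DPSS}, which do not commute with translations.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}
Total variation minimization recovers compound solid bodies from explicit lattice projections with $k^{1+o(1)}$ rays. For analytic bodies and $\exp(C\sqrt{\log d\log\log d})\le H\le d$, the worst-case number of projections of height at most $H$ has order $\log d/\log H$. For random ellipsoids, the linear law of \cite{DPSS} locates the phase transition up to logarithmic factors.

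Three questions remain. For a fixed analytic body, the worst-case ratio $m/k$ is only known to lie between $c\sqrt{\log d}$ and $\exp(C\sqrt{\log d\log\log d})$. The lower bound uses thin layers, so a bounded ratio may still be possible for bodies with separated interfaces. Finally, the correct power of the logarithm in the random model is unknown.

\begin{thebibliography}{99}

\bibitem{AFST} G.~S. Alberti, A.~Felisi, M.~Santacesaria and S.~I. Trapasso, \emph{Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform}, arXiv:2302.03577.

\bibitem{BGIKS} R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff and M.~J. Strauss, \emph{Combining geometry and combinatorics: a unified approach to sparse signal recovery}, Proc. 46th Allerton Conference, 2008, 798--805.

\bibitem{BP} E.~Bombieri and J.~Pila, \emph{The number of integral points on arcs and ovals}, Duke Math. J. \textbf{59} (1989), 337--357.

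\bibitem{DDP} Y.~De~Castro, V.~Duval and R.~Petit, \emph{Exact recovery of the support of piecewise constant images via total variation regularization}, arXiv:2307.03709.

\bibitem{DPSS} A.~Deni\c{t}iu, S.~Petra, Cl.~Schn\"orr and Ch.~Schn\"orr, \emph{Phase transitions and cosparse tomographic recovery of compound solid bodies from few projections}, arXiv:1311.0423.

\bibitem{GG} R.~J. Gardner and P.~Gritzmann, \emph{Discrete tomography: determination of finite sets by X-rays}, Trans. Amer. Math. Soc. \textbf{349} (1997), 2271--2295.

\bibitem{HT} L.~Hajdu and R.~Tijdeman, \emph{Algebraic aspects of discrete tomography}, J. Reine Angew. Math. \textbf{534} (2001), 119--128.

\bibitem{HW} M.~Holler and B.~Wirth, \emph{Exact reconstruction and reconstruction from noisy data with anisotropic total variation}, arXiv:2207.04757.

\bibitem{HS} M.~N. Huxley and P.~Sargos, \emph{Points entiers au voisinage d'une courbe plane de classe $C^n$}, Acta Arith. \textbf{69} (1995), 359--366.

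\bibitem{JKL} J.~S. J{\o}rgensen, C.~Kruschel and D.~A. Lorenz, \emph{Testable uniqueness conditions for empirical assessment of undersampling levels in total variation-regularized X-ray CT}, arXiv:1409.0214.

\bibitem{JS} J.~S. J{\o}rgensen and E.~Y. Sidky, \emph{How little data is enough? Phase-diagram analysis of sparsity-regularized X-ray CT}, arXiv:1412.6833.

\bibitem{Katz} M.~B. Katz, \emph{Questions of Uniqueness and Resolution in Reconstruction from Projections}, Lecture Notes in Biomathematics 26, Springer, 1978.

\bibitem{KP} J.~Kuske and S.~Petra, \emph{Performance bounds for co-/sparse box constrained signal recovery}, arXiv:1812.10471.

\bibitem{NW} D.~Needell and R.~Ward, \emph{Stable image reconstruction using total variation minimization}, arXiv:1202.6429.

\bibitem{PS} S.~Petra and Ch.~Schn\"orr, \emph{Average case recovery analysis of tomographic compressive sensing}, arXiv:1208.5894.

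\bibitem{Poon} C.~Poon, \emph{On Cartesian line sampling with anisotropic total variation regularization}, arXiv:1602.02415.

\bibitem{SD} H.~P.~F. Swinnerton-Dyer, \emph{The number of lattice points on a convex curve}, J. Number Theory \textbf{6} (1974), 128--135.

\end{thebibliography}

\end{document}
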